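# Robbing the bandit in constant time: $O(d\sqrt{T\log T})$ regret against an adaptive adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online geometric optimization with bandit feedback against an adaptive adversary. The decision set is an arbitrary compact subset of $\mathbb R^d$, given by a linear optimization oracle. Dani and Hayes proved that expected regret $O(dT^{2/3})$ can be achieved efficiently in this setting. The best bound in the later literature is $O(d\sqrt{T\log T})$, for an algorithm with no known efficient implementation. The best bound for a polynomial-time algorithm is $\tilde O(d^{3/2}\sqrt T)$.

We give an algorithm with expected regret $O(d\sqrt{T\log T})$, with no further logarithmic factor, whose running time over the whole game is $O(T)+\mathrm{poly}(d,\log T)$. In all but $O(d^2\log^2T)$ rounds it makes no oracle call and performs a constant number of operations, independent of the dimension.

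## 1 Introduction

A router sends a long stream of packets across a network. It picks a path for each packet, and afterwards learns the delay on that path alone. Other users watch its traffic and react to it. At the end of the day, its total delay is compared with that of the best fixed path. There are too many paths to list, and there is time for only a few instructions between packets. How well can the router do?

This is an instance of *online geometric optimization*, also called the adversarial linear bandit problem. In round $t=1,\dots,T$, an algorithm picks $x^t$ from a set $S\subset\mathbb R^d$ while an adversary picks a cost vector $c^t$. The algorithm pays $c^t\cdot x^t$ and sees only that number. Its *regret* is
$$\sum_{t=1}^T c^t\cdot x^t-\min_{u\in S}\sum_{t=1}^T c^t\cdot u .$$
The adversary is *adaptive*, so the minimizing $u$ depends on the algorithm's own coin flips. This makes expected regret harder to bound than *pseudo-regret*, in which $u$ is fixed before the game.

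### 1.1 Previous work.

McMahan and Blum [19] proved expected regret $\mathrm{poly}(d)\,T^{3/4}$ against an adaptive adversary. Dani and Hayes [9] sharpened the analysis of the same algorithm to $O(dT^{2/3})$. Theirs is the theorem we improve.

For pseudo-regret, the rate $\sqrt T$ was reached by Dani, Hayes and Kakade [10], who also proved a lower bound of $\Omega(d\sqrt T)$. Abernethy, Hazan and Rakhlin [2] reached it efficiently, and Bubeck, Cesa-Bianchi and Kakade [8] obtained $O(d\sqrt{T\log T})$. Later efficient algorithms use continuous exponential weights [12, 13] or perturbed leaders [26]. Ito et al. [13] need $\mathrm{poly}(d,\log T)$ oracle calls per round for adversarial costs, and that many in total for stochastic costs.

Table 1 lists bounds on the regret itself, for general decision sets.

| Source | Regret | Computation |
|---|---|---|
| Dani and Hayes [9] | $O(dT^{2/3})$ | one oracle call per round |
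| Bartlett et al. [7] | $\tilde O(d^{3/2}\sqrt T)$ | inefficient in general |
| Lee et al. [15] | $\tilde O(d^{7/2}\sqrt T)$ | polynomial per round |
| Zimmert and Lattimore [27] | $O(d^2\sqrt T\log T)$ | polynomial per round |
| Zimmert and Lattimore [27] | $O(d\sqrt{T\log T})$ | no efficient version given |
| Bakhtiari et al. [6] (convex losses) | $\tilde O(d^{3/2}\sqrt T)$ | polynomial per round |
| **Theorem 1.1** | $O(d\sqrt{T\log T})$ | $O(T)+\mathrm{poly}(d,\log T)$ **in total** |

*Table 1: Regret against an adaptive adversary.*

Faster algorithms exist for special sets. On the Euclidean ball, Mayo [18] obtains regret $\tilde O(\sqrt{dT})$ in $O(d)$ time per round. For the multi-armed bandit, Sato and Ito [21] observe that Exp3 can be run in constant time per round.

### 1.2 Main results.

Assume that $S$ is compact and that $c^t\cdot x\in[0,M]$ for all $x\in S$. The algorithm knows $T\ge2$ and $M$. It has an oracle which, given any $v\in\mathbb R^d$, returns a minimizer of $v\cdot x$ over $S$. We charge one step for an operation on real numbers, a memory access, a random number, or an oracle call. The algorithm plays a decision by pointing to a stored answer of the oracle.

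**Theorem 1.1.** *There is an algorithm with the following properties against every adaptive adversary.*

1. *Its expected regret is $O(dM\sqrt{T\log T})$. For every $\delta\in[1/T,1/2]$, its regret is $O(dM\sqrt{T\log T}\,\log(1/\delta))$ with probability at least $1-\delta$.*
2. *All but $O(d^2\log^2T)$ rounds take $O(1)$ steps and make no oracle call. The remaining rounds take $\mathrm{poly}(d,\log T)$ steps altogether.*

*All hidden constants are absolute.*

The regret rate equals that of the inefficient algorithm in [27]. What is new is that this exact rate is attained in polynomial time, and indeed in constant amortized time once $T$ exceeds a polynomial in $d$. That polynomial is large, and we have not tried to reduce it.

Two ideas go into the proof. The first is to recompute a continuous exponential weights distribution only rarely. Between recomputations, the algorithm plays a small game on $O(d)$ arms, updating one counter per round. What it wins in this game cancels what it loses by using a stale distribution.

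The second idea handles adaptivity. As in [4, 3, 27], poorly explored decisions receive a bonus, and as in [3, 27] the bonus is linear. The usual analysis needs to bound the estimator's variance at every decision, which means maximizing a convex quadratic over $S$. We instead certify a Gaussian width, which random oracle calls can test. Bonuses are counted by a determinant, in the manner of [1, 15]. Their effect decays over time, and this removes a last factor of $\sqrt{\log T}$.

### 1.3 Organization of the paper.

Section 2 gives the algorithm, bounds its running time, and derives Theorem 1.1 from three inequalities, (1)–(3). Section 3 constructs the bonuses. Section 4 proves (1) and (2), and Section 5 proves (3). Section 6 discusses lower bounds. A routine sampling lemma is proved in the Appendix.

## 2 Problem Formulation

Scale so that $M=1$. Replace each $x\in S$ by $(1,x)$ and restrict to the span of the new set, whose dimension is $n\le d+1$. We may assume $n\ge2$. Compute a 2-approximate barycentric spanner in $\mathrm{poly}(d)$ steps [5] and use it as the basis. Then
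$$e_1,\dots,e_n\in S\subset[-2,2]^n,\qquad \mathbf 1\cdot x=1\ \text{ for all }x\in S,\qquad c^t\in[0,1]^n .$$
The vector $c^t$ may depend on everything that precedes the random choices of round $t$, including the algorithm's internal state. We write $\mathbf E_t$ for expectation given this history and $c^t$.

Fix a small absolute constant $\alpha>0$, and set
$$\lambda=\ln T,\quad \tau=\frac T\lambda,\quad \gamma=\frac n{\sqrt\tau},\quad h=\Big\lfloor\frac{\tau}{n\lambda}\Big\rfloor,\quad \varepsilon=\frac{\alpha^2}{n^2\lambda},\quad R=n\sqrt{T\lambda}.$$
Note that $R=n\lambda\sqrt\tau=nT/\sqrt\tau$.

We assume $T\ge C_0n^2\lambda$, where the constant $C_0$ is chosen large after $\alpha$. Otherwise always playing $e_1$ has regret at most $T\le\sqrt{C_0}\,R$. In particular, $n$ and $\lambda^2$ are both small compared with $\sqrt\tau$. Outside of running times, the constants hidden in the proofs do not depend on $\alpha$.

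**Notation 2.1.** For a distribution $q$ on $\mathbb R^n$, let $\bar q$ be its mean and $V(q)=\mathbf E_{x\sim q}\,xx^\top$. Let $\|v\|_q$ be the standard deviation of $v\cdot x$ for $x\sim q$. For $F\in\mathbb R^N$, let $\bar F$ and $\mathrm{var}(F)$ be the mean and variance of a uniformly random coordinate. An *arm* is an explicit convex combination of decisions. To *pull* it is to play one of these decisions, drawn according to the coefficients.

We use three standard facts.

**Fact 2.1** ([20]). *Suppose a martingale in a Euclidean space starts at $0$, its increments have norm at most $a$, and their conditional second moments sum to at most $v$. For $x\ge0$, with probability at least $1-2e^{-x}$ its norm never exceeds $O(\sqrt{vx}+ax)$.*

**Fact 2.2** (see [17]). *Linear images of log-concave distributions are log-concave. There is $c_0\in(0,1)$ such that every real log-concave $X$ with mean $0$ and variance $1$ satisfies $\Pr(|X|>x)\le e^{1-x}$, satisfies $\mathbf Ee^{sX}\le e^{s^2}$ for $|s|\le c_0$, and has support containing $[-c_0,c_0]$.*

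**Fact 2.3** ([14]). *For a finite set $P$ spanning $\mathbb R^n$, one can compute in polynomial time a distribution $\pi$ on $P$ with $x^\top V(\pi)^{-1}x\le2n$ for all $x\in P$.*

The algorithm has two subroutines. The first summarizes an exponential weights distribution by a few arms.

**Lemma 2.1.** *There is $N=O(n)$ with the following property. Let $\mu$ have density proportional to $e^{-a\cdot x}$ on $\mathrm{conv}(S)$, where $\|a\|_\infty\le T^4$. In $\mathrm{poly}(n,\lambda)$ steps one can compute arms $y_1,\dots,y_N$, with average $\bar y$, such that with probability at least $1-T^{-5}$, for all $v$,*
$$|v\cdot(\bar y-\bar\mu)|\le\varepsilon\|v\|_\mu,\qquad \|v\|_\mu^2\le16\,\mathrm{var}(v\cdot y_1,\dots,v\cdot y_N).$$

The second takes a matrix $B$, which describes how much estimation noise has already been paid for. It either finds an exploration distribution that is accurate enough, or offers a bonus that pays for enlarging $B$.

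**Lemma 2.2.** *Let $B$ be an $n\times n$ matrix with entries at most $T^2$ in absolute value. Let $q_1$ be a distribution on $\mathrm{poly}(n,\lambda)$ decisions, with mean $\bar y$. In $\mathrm{poly}(n,\lambda)$ steps one can compute one of the following.*

- *A **design**: a distribution $q_2$ on $S$ with $\|\bar q_2-\bar y\|_1\le1/T$ and $B^\top V(q_2)B\succeq I/8$.*
- *A **bonus**: a matrix $A\succeq0$ and a vector $\beta$ with $\frac12\le\mathrm{tr}A\le1$, $\beta\cdot\bar y\le2$, and $\beta\cdot u\ge1$ for all $u\in S$. The entries of $BA$ are at most $T$ in absolute value, and those of $\beta$ at most $2T^2$.*

*Call a bonus **valid** if the set $\mathcal W=\{AB^\top u/\sqrt{\beta\cdot u}:u\in S\}$ satisfies $\mathbf E\sup_{w\in\mathcal W}|w\cdot g|\le C_1$, where $g$ is a standard Gaussian vector and $C_1$ is an absolute constant. The probability of returning an invalid bonus is at most $T^{-5}$.*

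> **Algorithm 2.1.** Set $L:=0$, $B:=I$, $\theta:=1/\sqrt\tau$. Repeat the following *pass* until $T$ rounds have been played.
>
> 1. Let $\eta:=\alpha\theta$, and let $\mu$ have density proportional to $e^{-\eta L\cdot x}$ on $\mathrm{conv}(S)$. Compute arms $y_1,\dots,y_N$ by Lemma 2.1. Let $q_1$ be the law of the decision obtained by pulling a uniformly random arm.
> 2. Apply Lemma 2.2. If it returns a bonus, set $B:=B(I+A)$ and $L:=L-\sqrt\tau\,\beta$, and end the pass.
> 3. Otherwise let $P$ consist of $e_1,\dots,e_n$ and the supports of $q_1$ and $q_2$. Take $\pi$ from Fact 2.3. Set $q:=(1-\gamma)\frac{q_1+q_2}2+\gamma\pi$, $V:=V(q)$, and $F:=0\in\mathbb R^N$.
> 4. Play a *phase*. In each round $t$, a fair coin selects one of two moves, and $\ell^t$ denotes the observed loss.
>    - *Explore.* Play $x^t\sim q$. Set $\hat c^t:=2\ell^tV^{-1}x^t$ and $f^t:=0$.
>    - *Exploit.* Pull arm $i$ with probability $p_i:=(1-\theta(F_i-\bar F))/N$. Set $\hat c^t:=0$. Let $f^t$ have $i$th coordinate $2\ell^t/p_i$ and all others $0$.
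>
>    Set $F:=F+f^t$. Test the arm just pulled, if any, and arm $1+(t\bmod N)$. Raise an *alarm* if a tested arm $i$ has $\theta|F_i-\bar F|\ge1/4$. End the phase if there is an alarm, if $h$ divides $t$, or if $t=T$.
> 5. Add the phase's estimates $\hat c^t$ to $L$. If there was an alarm, set $\theta:=\theta/(1+\varepsilon)$. If $h$ divides $t$, set $B:=(1-h/\tau)B$.

**Observation 2.1.** *Throughout a phase, including its end, $\theta|F_i-\bar F|\le1/2$ for all $i$. Moreover $0\le f_i^t\le4N$, $\ \|\hat c^t\|_\infty\le4\sqrt\tau$, and*
$$\mathbf E_tf^t_i=c^t\cdot y_i,\qquad \mathbf E_t\hat c^t=c^t,\qquad \mathbf E_t\,\hat c^t\hat c^{t\top}\preceq2V^{-1},\qquad \hat c^{t\top}V\hat c^t\le8\sqrt\tau,$$
$$\bar y\bar y^\top\preceq\frac1N\sum_iy_iy_i^\top\preceq4V,\qquad B^\top VB\succeq I/32 .$$

*Proof.* While the first claim holds, $p_i\ge1/(2N)$. A round then raises at most one $F_i$, by at most $4N$, and raises $\bar F$ by at most $4$. Each arm was reset or passed a test within the last $N$ rounds, and its score has changed at most once since. Hence $\theta|F_i-\bar F|\le1/4+8N\theta\le1/2$, and the first claim follows by induction.

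The other claims follow from the definitions, Jensen's inequality, and the bounds $V\succeq V(q_1)/4$, $V\succeq V(q_2)/4$, and $x^\top V^{-1}x\le2n/\gamma=2\sqrt\tau$ for $x\in P$. $\square$

**Observation 2.2.** *In every run there are at most $13n\lambda$ bonuses and $O(\lambda/\varepsilon)\le T^2$ passes. The entries of $B$ and $L$ stay within $T^2$ and $T^4$, respectively, in absolute value.*

*Proof.* After $J<T$ bonuses, the entries of $B$ are at most $1+JT\le T^2$, so $\det B\le e^{3n\lambda}$. Each bonus multiplies $\det B$ by at least $1+\mathrm{tr}A\ge3/2$. All the shrinkings in step 5 together multiply it by at least $(1-h/\tau)^{nT/h}\ge e^{-2n\lambda}$. Thus $J\le13n\lambda$, and $J$ never approaches $T$. The bound on $L$ follows.

Since $|F_i-\bar F|\le4NT\le T^2$, an alarm requires $\theta\ge1/(4T^2)$. So there are $O(\lambda/\varepsilon)$ alarms. At most $T/h+1=O(n\lambda^2)$ phases end without one. $\square$

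**Running time.** With alias tables [25] built before the phase, drawing from $q$ or pulling a given arm takes $O(1)$ steps. An explore round just adds $\ell^t$ to a counter for $x^t$. The sum of the $\hat c^t$ is formed from these counters in step 5.

An exploit round holds a *duel*. It draws $i$ and $j$ independently and uniformly, chooses $i$ with probability $\frac12-\frac\theta2(F_i-F_j)$, and otherwise chooses $j$. By Observation 2.1 this is a probability, and the chosen arm has law exactly $p$. (The rule is a linearized form of exponential weights, akin to proportional imitation [22].) Updating $F$ and $\bar F$ and testing two arms take $O(1)$ steps.

All other work takes $\mathrm{poly}(n,\lambda)$ steps per pass. With Observation 2.2, this proves part 2 of Theorem 1.1.

**Regret.** Let $\bar y^t$ be the average arm in round $t$, and let $L^*$ be the final value of $L$. Define
$$\Gamma=\sum_{\text{phases}}\theta\,\mathrm{var}(F),$$
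where $\theta$ is the value used during the phase and $F$ is taken at its end. We will show that, with probability at least $1-T^{-2}$,
$$\sum_tc^t\cdot x^t\le\sum_t\hat c^t\cdot\bar y^t-\Gamma/4+O(R),\tag{1}$$
$$\sum_t\hat c^t\cdot\bar y^t\le\min_{u\in S}L^*\cdot u+\Gamma/4+O(R/\alpha),\tag{2}$$
$$\min_{u\in S}L^*\cdot u\le\min_{u\in S}\sum_tc^t\cdot u+O(R(1+Y)).\tag{3}$$
Here $Y\ge0$ is a random variable with $\mathbf Ee^Y\le2$. The proofs discard $O(T^2)$ events, each of probability at most $T^{-5}$.

Adding the three inequalities bounds the regret by $O(R/\alpha+RY)$. On the discarded events the regret is at most $T$. Since $\mathbf EY\le\ln2$ and $\Pr(Y>\ln(4/\delta))\le\delta/2$, part 1 of Theorem 1.1 follows. $\square$

## 3 Designs and bonuses

This section proves Lemma 2.2. Finding a design is a semidefinite program, and a solution of its dual would be a bonus. The dual has a quadratic constraint for every decision, and we cannot check them all. We check only those that random oracle calls reveal, and show that this is enough.

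*Proof of Lemma 2.2.* For a finite $Q\subset S$, let $\mathcal D(Q)$ be the convex set of pairs $(A,b)$ with
$$A\succeq0,\qquad\mathrm{tr}A\le1,\qquad\|b\|_\infty\le T^2,\qquad b\cdot\bar y\le\mathrm{tr}A-\tfrac12,$$
$$y^\top BAB^\top y\le b\cdot y\quad\text{for all }y\in Q.\tag{4}$$
Start with $Q=\mathrm{supp}(q_1)\cup\{e_1,\dots,e_n\}$, and run the ellipsoid method [11] on $\mathcal D(Q)$. If the current center $(A,b)$ violates a constraint, cut with that constraint.

Otherwise draw $C\lambda$ independent standard Gaussian vectors, for a large constant $C$. For each such $g$, and each $s\in\{0,\pm1,\pm2,\pm4,\dots\}$ with $|s|\le2T^2$, call the oracle to maximize
$$2s\,(AB^\top y)\cdot g-b\cdot y$$
over $y\in S$. If some answer violates the inequality in (4), add it to $Q$ and cut with it. If none does, return the bonus $A$, $\beta=b+\mathbf 1$.

*Case 1: a bonus is returned.* The call with $s=0$ shows that $b\cdot u\ge0$ on $S$. So $\beta\cdot u\ge1$ on $S$. Also $0\le b\cdot\bar y\le\mathrm{tr}A-\frac12$, which gives the bounds on $\mathrm{tr}A$ and $\beta\cdot\bar y$. Since $A^2\preceq A$, constraint (4) at $e_i$ shows that row $i$ of $BA$ has squared norm at most $b_i\le T^2$.

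Fix a tested $g$ and $s$, with answer $y$. For every $u\in S$,
$$2s(AB^\top u)\cdot g-b\cdot u\ \le\ 2s(AB^\top y)\cdot g-y^\top BAB^\top y\ \le\ s^2g^\top Ag .$$
The last step is $(B^\top y-sg)^\top A(B^\top y-sg)\ge0$. Given $u$, put $r=\sqrt{\beta\cdot u}\in[1,T^2]$ and use both values of $s$ with $r\le|s|<2r$. This yields
$$\sup_{w\in\mathcal W}|w\cdot g|\le\tfrac12+g^\top Ag.\tag{5}$$

A center for which (5) has Gaussian probability below $0.9$ is accepted with probability at most $0.9^{C\lambda}$. There will be only $\mathrm{poly}(n,\lambda)$ centers, so the chance of accepting any such center is at most $T^{-5}$.

For any other center, $\mathbf E\,g^\top Ag\le1$ and Markov's inequality give $\sup_{\mathcal W}|w\cdot g|\le11$ with probability at least $0.8$. Each $w\in\mathcal W$ then has norm $O(1)$, so the supremum is an $O(1)$-Lipschitz function of $g$ with median at most $11$. By Gaussian concentration its mean is $O(1)$, and the bonus is valid.

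*Case 2: no bonus is returned.* Every cut is valid for $\mathcal D(Q)$ with the final $Q$. So for any fixed $C'$, after $\mathrm{poly}(n,\lambda)$ iterations we may stop, knowing that $\mathcal D(Q)$ contains no ball of radius $T^{-C'}$.

For distributions $q$ on $Q$, consider the concave function
$$H(q)=\min\{1,\lambda_{\min}(B^\top V(q)B)\}-T\|\bar q-\bar y\|_1 .$$
It equals the minimum, over $A\succeq0$ with $\mathrm{tr}A\le1$ and over $\|b\|_\infty\le T$, of
$$1-\mathrm{tr}A+b\cdot\bar y+\mathbf E_{y\sim q}\big(y^\top BAB^\top y-b\cdot y\big).$$
Suppose that $\max H<1/4$. By the minimax theorem, some such pair $(A,b)$ satisfies
$$1-\mathrm{tr}A+b\cdot\bar y+a<\tfrac14,\qquad\text{where } a=\max_{y\in Q}\big(y^\top BAB^\top y-b\cdot y\big).$$
In particular $-T\le a\le2nT+1$. Put
$$A'=\tfrac{19}{20}A+T^{-7}I,\qquad b'=b+(a+\tfrac1{20})\mathbf 1 .$$
Then $A'\succeq T^{-7}I$, $\ \mathrm{tr}A'\le0.96$, $\ \|b'\|_\infty\le T^2/2$, and $b'\cdot\bar y\le\mathrm{tr}A'-0.65$. Since $\|B^\top y\|^2\le4n^3T^4$, constraint (4) holds with slack at least $1/40$. All constraint coefficients are $T^{O(1)}$, so $\mathcal D(Q)$ contains a ball of radius $T^{-O(1)}$ about $(A',b')$. For large $C'$ this is a contradiction.

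Hence $\max H\ge1/4$, and convex programming finds $q_2$ with $H(q_2)\ge1/8$ in $\mathrm{poly}(n,\lambda)$ steps. This $q_2$ is a design. $\square$

## 4 Duels

This section proves (1) and (2). Holding $\mu$ fixed for a phase costs an amount quadratic in the phase's total estimated cost. The duels earn a quadratic amount back. Their rate $\theta$ exceeds $\eta$ by a large constant factor, so the gain covers the cost.

*Proof of (1).* In each round, with $F$ taken before the update,
$$\sum_ip_if^t_i=\bar f^t-\frac\theta2\Big(\mathrm{var}(F+f^t)-\mathrm{var}(F)-\mathrm{var}(f^t)\Big).$$
The left side is $2\ell^t$ in an exploit round and $0$ in an explore round. Also $\mathrm{var}(f^t)\le16N$. Summing over all rounds and telescoping within each phase gives
$$\sum_{t\text{ exploit}}\ell^t\le\frac12\sum_t\bar f^t-\frac\Gamma4+\frac{4NT}{\sqrt\tau}.$$
The last term is $O(R)$. It remains to bound the sum of
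$$X^t=\ell^t\,\mathbb I[t\text{ explores}]+\tfrac12\bar f^t-\hat c^t\cdot\bar y^t .$$
We have $\mathbf E_tX^t=\frac12c^t\cdot(\bar q-\bar y^t)\le\gamma+1/T$. Observation 2.1 gives $|X^t|=O(\tau^{1/4})$ and $\mathbf E_t(X^t)^2=O(1)$. By Fact 2.1, except with probability $T^{-5}$,
$$\sum_tX^t\le\gamma T+1+O(\sqrt{T\lambda}+\tau^{1/4}\lambda)=O(R).\qquad\square$$

The scores $F$ and the estimates $\hat c^t$ come from different rounds, so we need to know that they roughly agree. Give $\mathbb R^N$ the inner product $\langle w,w'\rangle=\frac1N\sum_iw_iw'_i$, with norm $|w|$. Put $w^t_i=\hat c^t\cdot y_i-f^t_i$, and for each phase let $W$ be the sum of its vectors $w^t$.

**Lemma 4.1.** *Outside $O(T^2)$ events of probability $T^{-5}$, every phase has $|W|=O(\sqrt\tau)$, and $\sum_{\mathrm{phases}}|W|^2=O(nT)$.*

*Proof.* By Observation 2.1, $\mathbf E_tw^t=0$ and $|w^t|^2\le4\hat c^{t\top}V\hat c^t+16N$. Thus $|w^t|^2=O(\sqrt\tau)$ and $\mathbf E_t|w^t|^2=O(n)$. A phase has at most $h$ rounds. By Fact 2.1, except with probability $T^{-5}$, all its partial sums have norm
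$$O(\sqrt{nh\lambda}+\tau^{1/4}\lambda)=O(\sqrt\tau).$$

Let $W^t$ be the partial sum in the current phase before round $t$. Then
$$\sum_{\text{phases}}|W|^2=\sum_t|w^t|^2+2\sum_t\langle W^t,w^t\rangle .$$
The terms of the first sum have conditional mean $O(n)$ and size $O(\sqrt\tau)$. Fact 2.1, applied after centering, bounds that sum by $O(nT)$.

In the second sum, replace $W^t$ by $0$ whenever it exceeds the bound just proved. This changes nothing outside the discarded events. The result is a martingale with increments $O(\tau^{3/4})$ and conditional variances $O(n\tau)$. Fact 2.1 bounds it by $O(\sqrt{n\tau T\lambda}+\tau^{3/4}\lambda)=O(nT)$. $\square$

*Proof of (2).* Assume the conclusion of Lemma 4.1, and that of Lemma 2.1 in every pass. Index the passes by $k$. Let $v_k$ be the vector added to $L$ in pass $k$, and put $\sigma_k=\|v_k\|_{\mu_k}$.

If pass $k$ is a phase, then $v_k\cdot y_i=F_i+W_i$, so Lemma 2.1 gives
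$$\sigma_k^2\le32\big(\mathrm{var}(F)+|W|^2\big).\tag{6}$$
Since $\mathrm{var}(F)\le1/(4\theta_k^2)$ and $\theta_k\le1/\sqrt\tau$, we get $\eta_k\sigma_k=O(\alpha)$.

If pass $k$ is a bonus, then $\beta$ is nonnegative on $\mathrm{conv}(S)$. Fact 2.2 and Lemma 2.1 give
$$c_0\|\beta\|_\mu\le\beta\cdot\bar\mu\le2+\varepsilon\|\beta\|_\mu .$$
So $\sigma_k=O(\sqrt\tau)$, and again $\eta_k\sigma_k=O(\alpha)$. For small $\alpha$ we therefore have $\eta_k\sigma_k\le c_0$ in every pass.

Now apply the usual potential argument for exponential weights. With $X$ uniform on $\mathrm{conv}(S)$, let
$$\Phi(L,\eta)=-\eta^{-1}\ln\mathbf Ee^{-\eta L\cdot X}.$$
Initially $\Phi=0$. By Fact 2.2, adding $v_k$ to $L$ raises $\Phi$ by at least $v_k\cdot\bar\mu_k-\eta_k\sigma_k^2$. By Jensen's inequality, lowering $\eta$ does not lower $\Phi$.

Let $\eta^*=\alpha\theta^*$ be the final rate. For $u\in S$, the set $u+T^{-5}(\mathrm{conv}(S)-u)$ has relative volume at least $T^{-5n}$, and $L^*\cdot x\le L^*\cdot u+1$ on it. Hence
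$$\Phi(L^*,\eta^*)\le L^*\cdot u+1+5n\lambda/\eta^* .$$
Also $v_k\cdot(\bar y_k-\bar\mu_k)\le\varepsilon\sigma_k\le\eta_k\sigma_k^2+\varepsilon^2/\eta^*$, and there are $O(\lambda/\varepsilon)$ passes. Therefore
$$\sum_kv_k\cdot\bar y_k\le\min_{u\in S}L^*\cdot u+2\sum_k\eta_k\sigma_k^2+O(n\lambda/\eta^*).\tag{7}$$

We bound the pieces of (7) in turn.

- Each bonus contributes at least $-2\sqrt\tau$ to the left side. So the left side is at least $\sum_t\hat c^t\cdot\bar y^t-O(R)$.
- The bonuses contribute $O(R)$ to $2\sum_k\eta_k\sigma_k^2$. By (6) and Lemma 4.1, the phases contribute at most $64\alpha\Gamma+O(nT/\sqrt\tau)=64\alpha\Gamma+O(R)$.
- A phase that ends in an alarm has $\theta\,\mathrm{var}(F)\ge1/(16N\theta)$, and it raises $1/\theta$ by $\varepsilon/\theta$. So $1/\theta^*\le\sqrt\tau+16N\varepsilon\Gamma$. By the choice of $\varepsilon$, the last term of (7) is $O(R/\alpha)+O(\alpha)\Gamma$.

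The total coefficient of $\Gamma$ is $O(\alpha)$, which is at most $1/4$ for small $\alpha$. $\square$

## 5 Bonuses versus estimation error

This section proves (3). We split the estimation error into one piece per bonus. Each piece involves only rounds played after that bonus was chosen, so it can be compared with a Gaussian vector. The comparison is the following consequence of generic chaining and the majorizing measure theorem.

**Fact 5.1** (Talagrand [24, Chapter 2]). *Suppose a random vector $Z$ satisfies $\Pr(|w\cdot Z|>x)\le2e^{-x^2}$ for all unit vectors $w$ and all $x\ge0$. If $\mathbf E\sup_{w\in\mathcal W}|w\cdot g|\le1$, then $\mathbf E\exp\big(\sup_{w\in\mathcal W}|w\cdot Z|^2/C\big)\le2$ for an absolute constant $C$.*

*Proof of (3).* Let $(A_j,\beta_j)$ be the $j$th bonus, $B_j$ the value of $B$ just before it, and $\mathcal W_j$ its set from Lemma 2.2. The value of $B$ in round $t$ is
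$$B^t=\omega_{0t}I+\sum_{j\ge1}\omega_{jt}B_jA_j .$$
Here $\omega_{jt}=0$ if round $t$ precedes bonus $j$. Otherwise $\omega_{jt}=(1-h/\tau)^r$, where $r$ counts the shrinkings between bonus $j$ and round $t$. For $j=0$, count from the start of the game. Each value of $r$ occurs in at most $h$ rounds, so
$$\sum_t\omega_{jt}^2\le h\sum_{r\ge0}(1-h/\tau)^r=\tau .$$

Put $\zeta^t=(B^t)^{-1}(\hat c^t-c^t)$ and $Z_j=\sum_t\omega_{jt}\zeta^t$. For every $u$,
$$u\cdot\sum_t(\hat c^t-c^t)=u\cdot Z_0+\sum_{j\ge1}(A_jB_j^\top u)\cdot Z_j.\tag{8}$$

By Observation 2.1, $\mathbf E_t\zeta^t=0$ and $\mathbf E_t\,\zeta^t\zeta^{t\top}\preceq2(B^\top VB)^{-1}\preceq64I$. The same observation gives $\|B^{-1}\hat c^t\|^2\le32\,\hat c^{t\top}V\hat c^t\le256\sqrt\tau$, so $\|\zeta^t\|=O(\tau^{1/4})$.

Condition on the history up to and including bonus $j$. This fixes $\mathcal W_j$ and the weights $\omega_{jt}$. For a unit vector $w$ and $0\le x\le\sqrt\tau$, Fact 2.1 gives
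$$\Pr\big(|w\cdot Z_j|>C_2\sqrt{\tau x}\big)\le2e^{-x}.\tag{9}$$
Apply this with $x_0=2n+6\lambda\le\sqrt\tau$ to a $\frac12$-net of the sphere of size at most $5^n$. It follows that $\|Z_j\|\le2C_2\sqrt{\tau x_0}$, except with probability $T^{-5}$.

Let $Z_j'=Z_j$ when this bound holds, and $Z'_j=0$ otherwise. Then
$$\Pr\big(|w\cdot Z_j'|>2C_2\sqrt{\tau x}\big)\le2e^{-x}\qquad\text{for all }x\ge0 .$$
For $x\le x_0$ this follows from (9), and for $x>x_0$ the event is empty.

Let $\xi_j=\sup_{w\in\mathcal W_j}|w\cdot Z_j'|$ if bonus $j$ exists and is valid, and $\xi_j=0$ otherwise. Fact 5.1 gives $\mathbf E\exp(\xi_j^2/(C_3\tau))\le2$ for an absolute constant $C_3$. With $J=\lfloor13n\lambda\rfloor$, define
$$Y=\frac1J\sum_{j=1}^J\frac{\xi_j^2}{C_3\tau}.$$
By convexity, $\mathbf Ee^Y\le2$.

Discard the events on which a bonus is invalid or $Z_j\ne Z_j'$. Then for all $u\in S$ at once,
$$u\cdot Z_0\le2\sqrt n\,\|Z_0\|=O(R),\qquad (A_jB_j^\top u)\cdot Z_j\le\xi_j\sqrt{\beta_j\cdot u}\le\sqrt\tau\,\beta_j\cdot u+\frac{\xi_j^2}{4\sqrt\tau}.$$
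Since $L^*=\sum_t\hat c^t-\sqrt\tau\sum_j\beta_j$, equation (8) yields
$$L^*\cdot u\le\sum_tc^t\cdot u+O(R)+O(J\sqrt\tau\,Y).$$
Finally, $J\sqrt\tau=O(R)$. $\square$

## 6 Lower bounds

Every algorithm takes $\Omega(T)$ steps, so the running time in Theorem 1.1 is optimal up to a constant factor once $T\ge\mathrm{poly}(d)$. The regret is within a factor $O(\sqrt{\log T})$ of the lower bound of [10].

One might hope to make any polynomial-time algorithm this fast by updating it once per block of rounds. A standard argument shows what that costs. Suppose $m$ divides $T$, and the decisions within each block of $m$ rounds do not depend on the losses seen in that block. Take $S=\{e_1,e_2\}$. For each block, the adversary tosses a fair coin and uses cost vector $e_1$ or $e_2$ throughout.

The algorithm's expected loss is $T/2$, while the better decision has expected loss $T/2-\Omega(m\sqrt{T/m})$. So the expected regret is $\Omega(\sqrt{mT})$, and the rate of Theorem 1.1 would force $m=O(d^2\log T)$. The phases of Algorithm 2.1 have average length $\Omega(T/(d^2\log^2T))$. For large $T$, some updating within a phase, such as the duels, is therefore necessary.

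## Appendix

Within its hyperplane, $\mathrm{conv}(S)$ contains the standard simplex and lies in $[-2,2]^n$. So the following known results apply, for any accuracy $\rho>0$.

- The oracle gives weak separation for $\mathrm{conv}(S)$. It also gives, for any point of $\mathrm{conv}(S)$, an explicit convex combination of decisions within distance $\rho$. Both take $\mathrm{poly}(n,\log(1/\rho))$ steps [11].
- One can then sample from $\mu$ to within total variation distance $\rho$ in $\mathrm{poly}(n,\lambda,\log(1/\rho))$ steps [16].
- For an isotropic log-concave distribution in dimension at most $n$, the empirical second moment matrix of $Cn$ samples is within $0.1$ of $I$ in operator norm with probability at least $3/4$, for every large enough constant $C$ [23].

*Proof of Lemma 2.1.* Choose $\rho$ so small that all samples may be treated as exact, at a cost of $T^{-6}$ in probability. For the analysis, use coordinates on the hyperplane in which $\mu$ has mean $0$ and covariance $I$. The tests below do not depend on this choice.

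First draw $\mathrm{poly}(n,\lambda)$ samples, with empirical mean $\hat m$ and covariance $\hat\Sigma$. By the tail bound of Fact 2.2 and entrywise concentration, except with probability $T^{-6}$,
$$\|\hat m\|\le\varepsilon/2,\qquad0.9I\preceq\hat\Sigma\preceq1.1I .$$

Next draw $z_1,\dots,z_N$, with mean $\bar z$. Accept them if $\|\hat\Sigma^{-1/2}(\bar z-\hat m)\|\le c_0/4$ and their covariance is at least $\hat\Sigma/2$. Since $\mathbf E\|\bar z\|^2\le n/N$, the third result above shows that a trial is accepted with probability at least $1/2$ when $N/n$ is a large constant. So one of $O(\lambda)$ trials is accepted, except with probability $T^{-6}$.

For an accepted trial, $\|2\hat m-\bar z\|\le c_0$. By Fact 2.2, applied in every direction, $\mathrm{conv}(S)$ contains the ball of radius $c_0$. Hence the points
$$y_i'=\tfrac12z_i+\tfrac12(2\hat m-\bar z)$$
lie in $\mathrm{conv}(S)$. Their mean is $\hat m$, and their covariance is at least $\hat\Sigma/8\succeq I/9$.

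Replace each $y_i'$ by an explicit convex combination $y_i$ at distance at most $\varepsilon/2$. Then $\|\bar y\|\le\varepsilon$, and the standard deviation of the $y_i$ in every unit direction is at least $1/3-\varepsilon/2\ge1/4$. These are the two claims of the lemma. If any step fails to finish within its time bound, output $y_i=e_1$ for all $i$.

It remains to check that accuracy $T^{-O(1)}$ in the original coordinates suffices for the replacement. For $z\in\mathrm{conv}(S)$, the map $x\mapsto(1-T^{-6})x+T^{-6}z$ carries $\mu$ to a measure whose density is at most twice that of $\mu$. It moves the mean by $T^{-6}(z-\bar\mu)$, so $|v\cdot(z-\bar\mu)|\le2T^6\|v\|_\mu$ for all $v$. An error vector $w$ has $\mathbf 1\cdot w=0$, and thus equals $\sum_iw_i(e_i-\bar\mu)$. Therefore $|v\cdot w|\le2T^6\|w\|_1\|v\|_\mu$, and $\|w\|_1\le\varepsilon T^{-6}/4$ is enough. $\square$
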